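# THE EXACT ACCURACY THRESHOLD FOR FIXED POINT AND EQUILIBRIUM PROBLEMS OF MIXED TYPE IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takahashi and Yao approximated common solutions of an equilibrium problem on the dual space and a fixed point problem for a generalized nonexpansive type mapping. We determine the accuracy that can be guaranteed when the mapping is nonspreading or firmly metric instead. The space $E$ is uniformly convex and uniformly smooth, the data are defined everywhere, a solution lies in the unit ball, and only evaluations of the data are counted. There is an exact threshold $\omega(E)$ for the equilibrium residual that boundedly many evaluations can guarantee at an almost fixed point. It vanishes if and only if $E$ satisfies an asymptotic parallelogram law. For $1<p<\infty$, $p\ne2$, the threshold of $\ell_p$ is a positive number $\gamma_p$, of order $(p-2)^2$ near $p=2$. In $\ell_p^d$, every residual above $\gamma_p$ is reached at a cost independent of $d$. Every residual below $\gamma_p$, with a small enough fixed point tolerance, requires exponentially many evaluations in $d$, even for randomized methods.

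*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25, 46B20, 68Q17.

*Key words and phrases:* Nonspreading mapping, Equilibrium problem, Resolvent, Duality mapping, Lower bound, Parallelogram law.

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with duality mapping $J$, and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Starting from four kinds of resolvents, Takahashi and Yao [17] described four classes of operators: nonexpansive, metric, nonspreading and generalized nonexpansive type. A mapping $S:E\to E$ is *nonspreading* [12] if
$$\phi(Sx,Sy)+\phi(Sy,Sx)\le\phi(Sx,y)+\phi(Sy,x),\qquad x,y\in E.$$
It is of *generalized nonexpansive type* if the same holds with $\phi(x,Sy)+\phi(y,Sx)$ on the right. The metric operators include the *firmly metric* ones, defined by
$$\langle Sx-Sy,\,J(x-Sx)-J(y-Sy)\rangle\ge0,\qquad x,y\in E.$$

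For a monotone bifunction $f$ on $E^*\times E^*$, let $EP(f)=\{z\in E:f(Jz,\cdot)\ge0\}$, and let $F(S)$ be the fixed point set of $S$. The problem is to
$$\text{find } z\in F(S)\cap EP(f).\tag{1.1}$$
It is solved by two hybrid methods in [17, Theorems 6.1 and 6.2], for just one of the four classes, the generalized nonexpansive type. In that case both $JF(S)$ and $JEP(f)$ are convex. Related convergence theorems, among them [4, 11, 18, 20], likewise use convexity in $E^*$, while those in [10, 19] use convexity in $E$. The two kinds of convexity differ; see [2]. If $S$ is nonspreading or firmly metric, then $F(S)$ is convex in $E$ and $JEP(f)$ is convex in $E^*$. We then say that (1.1) is of *mixed type*.

We ask how accurately any method can solve a problem of mixed type. Suppose that a solution lies in the unit ball, and let $T$ be the resolvent of $f$ with parameter $1$. Call $v$ a *$(\delta,\varepsilon)$-solution* if
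$$\|v-Sv\|\le\delta\quad\text{and}\quad\phi(v,Tv)\le\varepsilon .$$
These are the two kinds of residual that the proofs in [17] drive to zero. For the class treated there, a number of evaluations independent of $S$ and $f$ suffices for any given $\delta,\varepsilon>0$ (Remark 4.3).

For problems of mixed type we obtain three results. First, a constant $\omega(E)$, defined from $J$ alone, is the exact threshold. Boundedly many evaluations suffice if $\varepsilon>\omega(E)$, and do not suffice if $\varepsilon+17\delta<\omega(E)$. Second, $\omega(E)=0$ exactly when the parallelogram law holds in the limit for every bounded sequence paired with a weakly null one. Third, in $\ell_p^d$ with $p\neq2$, the cost jumps at $\gamma_p=\omega(\ell_p)>0$. It is bounded independently of $d$ if $\varepsilon>\gamma_p$, and is $e^{\Theta(d)}$ if $\varepsilon+17\delta<\gamma_p$.

We also prove an exponential lower bound for nonexpansive $S$, without finding the exact threshold for that class. The case in which $\varepsilon$ equals the threshold is not treated. We know of no earlier complexity lower bound for problems of mixed type.

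Several ideas are borrowed. The model of computation is that of Nemirovsky and Yudin [13]. Our methods combine the shrinking projections of [16] with branching. Hiding a random point just outside a ball is a familiar source of oracle lower bounds; compare [3]. Amplifying the gap of a relaxation into an exponential lower bound is in the spirit of Vondrák's symmetry gap [21].

## 2. Preliminaries

Throughout, $E$ is uniformly convex and uniformly smooth, and $B_Y$ is the closed unit ball of a space $Y$. The mapping $J$ is a homogeneous bijection, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. The derivative of $\|\cdot\|^2$ is $2J$; see [15]. We use $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$ and
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{2.1}$$

The space $X=E\oplus_2E^*$ is again uniformly convex and uniformly smooth. Write
$$\hat z=(z,Jz),\qquad G=\{\hat z:z\in B_E\},\qquad D=B_E\times B_{E^*},$$
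$$\Phi(x,u)=\|x\|^2-2\langle x,u\rangle+\|u\|^2=\phi(x,J^{-1}u).$$
The set $D$ has diameter less than $3$. On $D$, the function $\Phi$ is Lipschitz, takes values in $[0,4]$ and vanishes exactly on $G$. Put
$$\mu(t)=\inf\Big\{\tfrac{\|a\|^2+\|b\|^2}{2}-\big\|\tfrac{a+b}2\big\|^2:\ a,b\in3B_X,\ \|a-b\|\ge t\Big\}.$$
This function is nondecreasing, and it is positive for $t>0$; see [22]. The inequality $\|\frac{x+y}2\|^2\ge\|y\|^2+\langle x-y,Jy\rangle$ and its analogue in $E^*$ give
$$\phi(x,y)\ge2\mu(\|x-y\|),\qquad \Phi(x,u)\ge2\mu(\|u-Jx\|)\tag{2.2}$$
for vectors of norm at most $3$.

When $E$ is an $L^p$ space, $1<p<\infty$, we let $q=p/(p-1)$ and $r=\max\{p,q\}$. Clarkson's inequalities [5] imply
$$\big\|\tfrac{a+b}2\big\|^r+\big\|\tfrac{a-b}2\big\|^r\le\Big(\tfrac{\|a\|^2+\|b\|^2}2\Big)^{r/2}\tag{2.3}$$
in both $L^p$ and $L^q$. By the mean value theorem, there is $c_p>0$, depending only on $p$, such that
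$$\mu(t)\ge c_pt^r.\tag{2.4}$$

Let $A\subset E$ be nonempty, closed and convex. The generalized projection $\Pi_Av$ is the unique $s\in A$ at which $Jv-Js$ attains its maximum over $A$. The metric projection $P_Av$ is the unique $s\in A$ at which $J(v-s)$ does so. The mapping $\Pi_A$ is nonspreading and $P_A$ is firmly metric; see [1, 12, 17].

All bifunctions $f:E^*\times E^*\to\mathbb R$ satisfy the usual conditions:

- (A1) $f(a,a)=0$;
- (A2) $f(a,b)+f(b,a)\le0$;
- (A3) $\limsup_{t\downarrow0}f(a+t(c-a),b)\le f(a,b)$;
- (A4) $f(a,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** (Takahashi and Zembayashi [18]; see [17, Lemma 2.5]). *For $\lambda>0$ and $x\in E$, exactly one point $t=T_\lambda x$ satisfies*
$$f(Jt,b)+\lambda^{-1}\langle t-x,b-Jt\rangle\ge0,\qquad b\in E^*.$$
*If $z\in EP(f)$, then $\phi(x,t)+\phi(t,z)\le\phi(x,z)$, or equivalently $\langle t-x,Jz-Jt\rangle\ge0$.*

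Fix either the class of nonspreading mappings or the class of firmly metric mappings. Our results hold for each choice. A *problem* is a pair $(S,f)$, with $S:E\to E$ in that class, such that $F(S)\cap EP(f)\cap B_E\ne\emptyset$. An *evaluation* returns one of $Sv$, $T_\lambda v$ or $f(a,b)$, at freely chosen arguments. We write $T=T_1$.

A *deterministic method* chooses each evaluation, and finally an output in $E$, as an arbitrary function of the earlier answers. Other computation is free. A *randomized method* is a random choice of a deterministic method, whose success on each problem is a measurable event.

For $0<\delta\le1$ and $\varepsilon>0$, let $N(E,\delta,\varepsilon)$ be the least $N$ such that some deterministic method finds a $(\delta,\varepsilon)$-solution of every problem with at most $N$ evaluations. It is $\infty$ if there is no such $N$. Define $N^{\rm ran}(E,\delta,\varepsilon)$ in the same way for randomized methods that succeed on every problem with probability at least $1/2$. Clearly $N^{\rm ran}\le N$.

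## 3. Two Constants of a Banach Space

For $M\in\mathbb N$, let $W_M$ be the set of $w\in D$ with the following property: for any $\ell_1,\dots,\ell_M\in B_{X^*}$, there is $g\in G$ such that
$$|\ell_j(g-w)|\le1/M,\qquad j=1,\dots,M.$$
These sets decrease with $M$ and contain $G$. Define
$$\omega(E)=\lim_{M\to\infty}\ \sup_{w\in W_M}\Phi(w),\qquad \gamma(E)=\sup_{w\in\operatorname{co}G}\Phi(w).$$
Thus $\gamma(E)$ is the supremum of $\phi(\sum\lambda_ja_j,\,J^{-1}\sum\lambda_jJa_j)$ over convex combinations of points $a_j\in B_E$. Unit vectors $a_j$ suffice, because each point of $G$ lies on a segment $[-\hat a,\hat a]$ with $\|a\|=1$.

We begin with a variant of greedy approximation in uniformly smooth spaces; compare [7].

**Lemma 3.1.** *For each $\eta>0$ there is $k_0$ with the following property. Let $k\ge k_0$, $m\geq 0$, $M\ge\max\{2^k+m,4/\eta\}$, $w\in W_M$ and $\ell_1,\dots,\ell_m\in B_{X^*}$. Then there are $g_1,\dots,g_k\in G$ such that $|\ell_j(g_i-w)|\le1/M$ for all $i,j$, and*
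$$\frac1k\sum_{i=1}^k|\ell(g_i-w)|\le\eta\qquad\text{for every }\ell\in B_{X^*}.$$

*Proof.* Let $\ell_s$ be the norming functional of $s\in X\setminus\{0\}$. By uniform smoothness, there is $R>0$ such that
$$\|s+d\|\le\|s\|+\ell_s(d)+\eta/4\qquad(\|s\|\ge R,\ \|d\|\le3).$$
Take $k_0\ge2(R+3)/\eta$. Using the definition of $W_M$, choose the $g_i$ successively so that $|\ell(g_i-w)|\le1/M$ for $\ell=\ell_1,\dots,\ell_m$ and for the norming functionals of all nonzero sums $s=\sum_{j<i}\pm(g_j-w)$.

If $\|s\|<R$, then $\|s\pm(g_i-w)\|\le R+3$. Otherwise $\|s\pm(g_i-w)\|\le\|s\|+\eta/2$. By induction, every sum $\sum_{i\le k}\pm(g_i-w)$ has norm at most $R+3+k\eta/2\le k\eta$. Apply $\ell$ to the sum whose signs are those of $\ell(g_i-w)$. ∎

**Theorem 3.2.** *The following are equivalent:*

1. *$\omega(E)=0$;*
2. *$\|J(x_n+y_n)+J(x_n-y_n)-2Jx_n\|\to0$ whenever $\{x_n\}$ is bounded and $y_n\rightharpoonup0$;*
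3. *$\|x_n+y_n\|^2+\|x_n-y_n\|^2-2\|x_n\|^2-2\|y_n\|^2\to0$ whenever $\{x_n\}$ is bounded and $y_n\rightharpoonup0$.*

*Proof.* (2)⇔(3). Let $\Delta(x,y)=J(x+y)+J(x-y)-2Jx$, and let $P(x,y)$ be the expression in (3). The derivative of $P$ in $x$ is $2\Delta$, and $P(0,y)=0$. Hence $P(x,y)=2\int_0^1\langle x,\Delta(tx,y)\rangle\,dt$, and (2) implies (3) by dominated convergence.

Conversely, take unit vectors $h_n$ norming $\Delta(x_n,y_n)$. Uniform continuity of $J$ gives
$$P(x_n+th_n,y_n)-P(x_n,y_n)=2t\|\Delta(x_n,y_n)\|+o(t),$$
uniformly in $n$. Letting $n\to\infty$ and then $t\downarrow0$, we get (2) from (3).

(2)⇒(1). Fix $\eta>0$ and a power of two $k\ge k_0$. For $z_1,\dots,z_k\in B_E$, put
$$\Gamma(z_1,\dots,z_k)=\Big\|J\Big(\frac1k\sum z_i\Big)-\frac1k\sum Jz_i\Big\|.$$
By repeated use of (2), $\Gamma\to0$ along any sequence of tuples for which all the differences $z_i-z_1$ tend weakly to zero.

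In a reflexive space, each point of the weak closure of a bounded set is a weak limit of a sequence from the set. So $0\in E^k$ is outside the weak closure of $\{(z_i-z_1)_{i\le k}:\Gamma>\eta\}$. Consequently there are $e_1^*,\dots,e_m^*\in B_{E^*}$ and $\theta>0$ such that $\Gamma\le\eta$ whenever $|\langle z_i-z_1,e_j^*\rangle|\le\theta$ for all $i,j$.

Let $M\ge\max\{2^k+m,4/\eta,2/\theta\}$ and $w\in W_M$. Apply Lemma 3.1 with $\ell_j(x,u)=\langle x,e_j^*\rangle$. The resulting points $g_i=\hat z_i$ satisfy $\Gamma\le\eta$, so their average is within $\eta$ of $G$. It is also within $\eta$ of $w$. Thus $\operatorname{dist}(w,G)\le2\eta$ on $W_M$. Since $\Phi$ is Lipschitz on $D$ and $\eta$ is arbitrary, $\omega(E)=0$.

(1)⇒(2). A weak limit of points of $G$ belongs to every $W_M$, and hence to $G$ by (1). By reflexivity and homogeneity, $J$ and $J^{-1}$ are weakly sequentially continuous. This has the familiar consequence that, for $y_n\rightharpoonup0$,
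$$\|x+y_n\|^2-\|y_n\|^2=2\int_0^1\langle x,J(tx+y_n)\rangle\,dt\to\|x\|^2,$$
and likewise in $E^*$. Therefore each of the functions $Q(x,u)=\|x\|^2$, $\|u\|^2$, $\Phi(x,u)$ satisfies
$$Q(c+d_n)-Q(d_n)\to Q(c)\qquad(c\in X,\ d_n\rightharpoonup0).\tag{3.1}$$

Suppose that (2) fails. After scaling and passing to a subsequence, (2.2) gives $a_n,b_n\in\frac12B_E$ with a common weak limit $a$ such that $\Phi((\hat a_n+\hat b_n)/2)\to\theta>0$. Consider the weakly null sequences
$$d_n^+=\hat a_n-\hat a,\quad d_n^-=\hat b_n-\hat a,\quad m_n=\tfrac12(d_n^++d_n^-),\quad e_n=\tfrac12(d_n^+-d_n^-).$$
We have $\|e_n\|\le1$. By (3.1), $\Phi(d_n^\pm)\to0$ and $\Phi(m_n)\to\theta$. Also by (3.1), the norms of both components of $d_n^\pm$ have upper limit at most $1/2$.

Fix $M$, and take $k$ with $\sqrt k\ge12M^3$. For indices $n_1<\dots<n_k$ and signs $\sigma\in\{+,-\}^k$, put
$$w_\sigma=k^{-1/2}\sum_{i=1}^kd_{n_i}^{\sigma_i},\qquad w=k^{-1/2}\sum_{i=1}^km_{n_i}.$$
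Choose the indices successively, applying (3.1) to the finitely many partial sums at each step. Since each $Q$ is homogeneous of degree two, we can make $Q(w_\sigma)$ and $Q(w)$ as close as we wish to the averages of $Q(d^{\sigma_i}_{n_i})$ and $Q(m_{n_i})$, respectively. So we may arrange that, for all $\sigma$,
$$w_\sigma\in D,\qquad\Phi(w_\sigma)<2\mu\big(\tfrac1{2M}\big),\qquad\Phi(w)>\theta/2.$$
Then $\operatorname{dist}(w_\sigma,G)<1/(2M)$ by (2.2). Moreover $w\in D$, since $w$ is the average of the $w_\sigma$.

The vectors $w_\sigma-w=k^{-1/2}\sum\sigma_ie_{n_i}$ have norm at most $3$. Hence $\sum|\ell(e_{n_i})|\le3\sqrt k$ for $\ell\in B_{X^*}$. For uniformly random signs it follows that
$$\mathbb E\,|\ell(w_\sigma-w)|^2=\frac1k\sum_i|\ell(e_{n_i})|^2\le\frac3{\sqrt k}\le\frac1{4M^3}.$$
Given $\ell_1,\dots,\ell_M\in B_{X^*}$, sum these inequalities. We find $\sigma$ with $|\ell_j(w_\sigma-w)|\le1/(2M)$ for every $j$. Thus $w\in W_M$. Since $M$ is arbitrary, $\omega(E)\ge\theta/2$, contrary to (1). ∎

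**Example 3.3.** Let $E$ be the $\ell_2$-sum of the spaces $\ell_{p_i}^{k_i}$, $i\in\mathbb N$, where $2<p_i\le3$ and $2\le k_i<\infty$. It is uniformly convex and uniformly smooth by [6] and duality. Its duality mapping acts blockwise, so it is weakly sequentially continuous.

If all $p_i=3$, condition (3) fails for two coordinate vectors of the $n$th block. So weak sequential continuity of $J$ does not imply $\omega(E)=0$.

If $p_i\to2$, condition (3) holds. Indeed, $P$ is a sum over the blocks, and each block of a weakly null sequence tends to zero in norm. The tail of the sum is uniformly small, because (2.3), applied to $a,b$ and to $a+b,a-b$, gives
$$|P(a,b)|\le2(2^{1-2/p_i}-1)(\|a\|^2+\|b\|^2)$$
in the $i$th block. The Banach–Mazur distance of that block from Euclidean space is $k_i^{1/2-1/p_i}$, which may be unbounded. So $\omega(E)=0$ does not imply that $E$ is isomorphic to a Hilbert space.

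Next we turn to $L^p$. Put
$$\gamma_p=\sup_k\gamma(\ell_p^k),\qquad s_p=\max_{0\le a\le1}|a-a^{p-1}|,\qquad\kappa=\frac{r-2}{e}.$$
The upper estimate below rests on a commutator inequality of the kind found in [14, 9]. We give a direct proof.

**Theorem 3.4.** *Every $L^p$ space $E$ satisfies $\gamma(E)\le\gamma_p$, and*
$$\frac{\kappa^2}{(r-1)^2}\le s_p^2\le\gamma_p\le32\kappa^2 .$$

*Proof.* The first assertion follows by approximating finitely many functions by simple functions on a common partition. The estimates are trivial for $p=2$, so let $p\ne2$.

Averaging $\hat z$ over $z=(a,\pm(1-a^p)^{1/p})$ gives a point where $\Phi=(a-a^{p-1})^2$. Hence $\gamma_p\ge s_p^2$. The substitution $a\mapsto a^{p-1}$ shows that $s_p=s_q=s_r$. Taking $a=(r-1)^{-1/(r-2)}\ge1/e$ gives $s_r\ge\kappa/(r-1)$.

For the upper estimate, let $\psi(t)=|t|^{p-1}\operatorname{sgn}t$ and $\alpha=\min\{1,p-1\}$. For $t>0$ we have $|t^{p-1}-t|\le|p-2|\,|\log t|\max\{t,t^{p-1}\}$ and $|\log t|\le\max\{t^\alpha,t^{-\alpha}\}/(e\alpha)$. Since $|p-2|/\alpha=r-2$, we obtain
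$$|\psi(t)-t|\le\kappa\max\{1,|t|^p\},\qquad t\in\mathbb R.\tag{3.2}$$

Let $(x,u)=\sum\lambda_j\hat a_j$ be a convex combination with unit vectors $a_j\in\ell_p^k$, so that $Ja_j=\psi(a_j)$ coordinatewise. Put $m_i=(\sum_j\lambda_j|a_j(i)|^p)^{1/p}$. Then $\sum m_i^p=1$ and $|x(i)|\le m_i$. For $m_i>0$, apply (3.2) to $a_j(i)/m_i$ and to $x(i)/m_i$:
$$|u(i)-m_i^{p-2}x(i)|\le2\kappa m_i^{p-1},\qquad|\psi(x(i))-m_i^{p-2}x(i)|\le\kappa m_i^{p-1}.$$
Hence $\|u-\psi(x)\|_q\le3\kappa$. Also $\|\psi(x)-Jx\|_q=|\|x\|^{p-1}-\|x\||\le\kappa$, so $\|u-Jx\|\le4\kappa$. Exchanging $p$ and $q$ gives $\|x-y\|\le4\kappa$ for $y=J^{-1}u$. Finally,
$$\Phi(x,u)\le\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-u\rangle\le32\kappa^2.\qquad∎$$

## 4. Cutting Methods

For $\tau>0$, put $\rho(\tau)=\min\{\delta,\ \mu(\delta)/4,\ \tau/8\}$.

**Lemma 4.1.** *Let $(S,f)$ be a problem, and let $w=(x,u)\in D$ satisfy $\Phi(w)\le\varepsilon-\tau$. If $x$ is not a $(\delta,\varepsilon)$-solution, then the values $Sx$ and $Tx$ determine $\ell\in B_{X^*}$ such that*
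$$\ell(\hat z-w)\ge\rho(\tau)\qquad\text{for all }z\in F(S)\cap EP(f)\cap B_E.$$

*Proof.* Suppose first that $\|x-Sx\|>\delta$. If $S$ is firmly metric, then $\langle z-x,J(Sx-x)\rangle\ge\|Sx-x\|^2$. We take $\ell(a,b)=\langle a,J(Sx-x)\rangle/\|Sx-x\|$.

If $S$ is nonspreading, then $\phi(z,Sx)\le\phi(z,x)\le4$, so $\|Sx\|\le3$. By (2.1) and (2.2),
$$2\langle z-x,JSx-Jx\rangle\ge\phi(x,Sx)\ge2\mu(\delta).$$
We take $\ell(a,b)=\frac14\langle a,JSx-Jx\rangle$.

In the remaining case, $\phi(x,Tx)>\varepsilon$. Lemma 2.1 gives $\|Tx\|\le3$ and, together with (2.1),
$$\begin{aligned}2\langle Tx-x,Jz-u\rangle&\ge2\langle Tx-x,JTx-u\rangle\\&=\phi(x,Tx)+\phi(Tx,J^{-1}u)-\Phi(w)>\tau.\end{aligned}$$
We take $\ell(a,b)=\frac14\langle Tx-x,b\rangle$. ∎

**Theorem 4.2.** *Let $0<\delta\le1$ and $\varepsilon,\tau>0$.*

1. *If $\varepsilon\ge\gamma(E)+\tau$, then $N(E,\delta,\varepsilon)\le2+2/\mu(\rho(\tau))$.*
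2. *If $\varepsilon>\omega(E)$, then $N(E,\delta,\varepsilon)<\infty$.*
3. *If $\dim E=d<\infty$, then $N(E,\delta,\varepsilon)\le2(1+3/\rho(\varepsilon))^{2d}$.*

*Proof.* Fix a solution $z\in B_E$. For a nonempty closed convex set $K\subset D$, let $w_K$ be its element of least norm. If $K'\subset K$ is another such set and $\operatorname{dist}(w_K,K')\ge t$, then
$$\|w_{K'}\|^2\ge\|w_K\|^2+2\mu(t),\tag{4.1}$$
because the midpoint of $w_K$ and $w_{K'}$ belongs to $K$. Since $\|\cdot\|^2\le2$ on $D$, at most $1/\mu(t)$ such steps can follow one another.

(1) Start with $K=\overline{\operatorname{co}}\,G$, on which $\Phi\le\varepsilon-\tau$. Evaluate $S$ and $T$ at the first component of $w_K$, and stop if it is a $(\delta,\varepsilon)$-solution. Otherwise take $\ell$ from Lemma 4.1, replace $K$ by
$$\{w\in K:\ell(w-w_K)\ge\rho(\tau)\},\tag{4.2}$$
and repeat. All these sets contain $\hat z$, so (4.1) gives the bound.

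(2) Choose $M$ and $\tau>0$ with $\Phi\le\varepsilon-\tau$ on $W_M$. We build a tree of closed convex sets with root $D$, discarding empty sets. If $w_K\in W_M$, proceed as in (1): either stop with a $(\delta,\varepsilon)$-solution, or give $K$ the single child (4.2).

If $w_K\notin W_M$, there are $\ell_1,\dots,\ell_M\in B_{X^*}$ such that the $2M$ sets
$$\{w\in K:\pm\ell_j(w-w_K)\ge1/M\}$$
cover $K\cap G$. Take these as the children of $K$.

By (4.1), the depth is at most $1/\mu(\min\{\rho(\tau),1/M\})$. Hence the number of nodes is bounded independently of $(S,f)$. If no $(\delta,\varepsilon)$-solution were found, each node containing $\hat z$ would have a child containing $\hat z$. This is impossible in a finite tree.

(3) Take a maximal subset of $G$ with mutual distances at least $\rho(\varepsilon)$. By comparison of volumes, it has at most $(1+3/\rho(\varepsilon))^{2d}$ elements. Test the first component of each. One element is at distance less than $\rho(\varepsilon)$ from $\hat z$, and it passes the test by Lemma 4.1 with $\tau=\varepsilon$. ∎

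**Remark 4.3.** If $S$ is of generalized nonexpansive type, as in [17], then $\phi(Sx,z)\le\phi(x,z)$ for $z\in F(S)$. By (2.1), this means $2\langle Sx-x,Jz-Jx\rangle\ge\phi(Sx,x)$. Both kinds of cut now involve only $Jz$. So method (1) can be run on subsets of $B_{E^*}$, testing $x=J^{-1}u$ for the element $u$ of least norm. Since $\Phi(x,u)=0$, at most $2+2/\mu(\rho(\varepsilon))$ evaluations are needed, for every $\varepsilon>0$.

## 5. Indistinguishable Problems

Fix $w=(x,u)\in D$ and $0<\delta\le1/2$. For $z\in B_E$, put
$$A=x+\delta B_E,\quad H=u+\delta B_{E^*},\quad A_z=\operatorname{co}(A\cup\{z\}),\quad H_z=\operatorname{co}(H\cup\{Jz\}).$$
These sets are weakly compact and convex. Let $S_z$ be $\Pi_{A_z}$ or $P_{A_z}$, according to the class under consideration, and define
$$h_z=12\operatorname{dist}(\cdot,H_z),\qquad f_z(a,b)=h_z(b)-h_z(a).$$
Conditions (A1)–(A4) hold, $F(S_z)=A_z$ and $JEP(f_z)=H_z$. Thus $(S_z,f_z)$ is a problem with solution $z$. Its resolvents $T^z_\lambda$ are characterized by
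$$t=T^z_\lambda v\iff(v-t)/\lambda\in\partial h_z(Jt).\tag{5.1}$$

**Lemma 5.1.** *For each deterministic method with at most $N$ evaluations, there are $v\in E$ and a set $L\subset B_{X^*}$ of at most $2N+2$ elements with the following property. If $z\in B_E$ and $|\ell(\hat z-w)|\le\delta$ for all $\ell\in L$, then:*

1. *the output of the method on $(S_z,f_z)$ is $v$;*
2. *$\phi(v,T_1^zv)\ge\min\{4,\ \Phi(v,u)-9\delta\}$;*
3. *$\|v-S_zv\|\ge\|v-x\|-\delta$.*

*Assertions (1) and (2) also hold if all the $S_z$ are replaced by one fixed mapping.*

*Proof.* Define $S$, $h$ and $f$ as above, but from the balls $A$ and $H$. Run the method on $(S,f)$. The run is defined whether or not this pair has a solution. Let $v$ be the output. We record the following directions.

- For an evaluation $s=Sa$, record $Ja-Js$ if $S=\Pi_A$, and $J(a-s)$ if $S=P_A$.
- For an evaluation $t=T_\lambda a$, record $(a-t)/\lambda\in\partial h(Jt)$.
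- For an evaluation $f(a,b)$, record one subgradient of $h$ at $a$ and one at $b$.
- At the end, record $J(v-x)$ and $v-y$, where $y=J^{-1}u$.

Each nonzero recorded direction, after normalization, is a functional on $X$ acting on one component. Let $L$ consist of these functionals, and let $z$ be as in the statement. For recorded $e^*\in E^*$ and $e\in E$, we then have
$$\max_{a\in A_z}\langle a-x,e^*\rangle=\delta\|e^*\|,\qquad\max_{b\in H_z}\langle e,b-u\rangle=\delta\|e\|.\tag{5.2}$$
These are also the maxima over $A$ and $H$.

(1) By (5.2) and the characterization of the projections, $S_z$ agrees with $S$ at each point where $S$ was evaluated.

Now let $\xi\in\partial h(b)$ be a recorded subgradient. The affine function $l=h(b)+\langle\xi,\cdot-b\rangle$ is $12$-Lipschitz and nonpositive on $H$. By (5.2), it is nonpositive on $H_z$. Therefore $l\le h_z\le h$, with equality at $b$. It follows that $h_z(b)=h(b)$ and $\xi\in\partial h_z(b)$. In view of (5.1), all the answers of the run are correct for $(S_z,f_z)$. So the output is the same.

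(2) Let $t=T_1^zv$ and $\xi=v-t\in\partial h_z(Jt)$. We may suppose that $\phi(v,t)\le4$, so $\|v\|\le\|t\|+2$. Since $\|\xi\|\le12$ and $Jz\in H_z\subset\frac32B_{E^*}$,
$$2\|t\|\ge\langle\xi,Jt\rangle\ge h_z(Jt)+\langle\xi,Jz\rangle\ge12\big(\|t\|-\tfrac32\big)-12.$$
Thus $\|t\|\le3$ and $\|\xi\|\le8$. For every $b\in H_z$,
$$12\operatorname{dist}(Jt,H_z)\le\langle\xi,Jt-b\rangle\le8\|Jt-b\|.$$
Hence $Jt\in H_z$, and so $\|v\|\le7/2$. By the convexity of $\Phi(v,\cdot)$ and (5.2),
$$\phi(v,t)\ge\Phi(v,u)-2\langle v-y,Jt-u\rangle\ge\Phi(v,u)-2\delta\|v-y\|\ge\Phi(v,u)-9\delta .$$

(3) Since $S_zv\in A_z$, (5.2) gives
$$\|v-x\|^2=\langle v-S_zv,J(v-x)\rangle+\langle S_zv-x,J(v-x)\rangle\le(\|v-S_zv\|+\delta)\|v-x\|.$$

For the last assertion, use the fixed mapping in the initial run and record nothing for its evaluations. ∎

**Lemma 5.2.** *Let $w\in D$ and $\varepsilon+17\delta<\Phi(w)$. Let $z$ be a random point of $B_E$, with finitely many values, such that*
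$$\mathbb P(|\ell(\hat z-w)|>\delta)\le\beta\qquad\text{for every }\ell\in B_{X^*}.$$
*Then $N^{\rm ran}(E,\delta,\varepsilon)\ge1/(4\beta)-1$.*

*Proof.* Note that $\varepsilon<4$ and $\delta<1/2$. Consider a deterministic method with at most $N$ evaluations. The conclusions of Lemma 5.1 hold except with probability at most $(2N+2)\beta$.

Suppose that they hold and that $v$ is a $(\delta,\varepsilon)$-solution. By (3), $\|v-x\|\le2\delta$, whence
$$\Phi(v,u)\ge\Phi(w)+2\langle v-x,Jx-u\rangle\ge\Phi(w)-8\delta.$$
Then (2) gives $\varepsilon\ge\Phi(w)-17\delta$, a contradiction.

So the method succeeds on $(S_z,f_z)$ with probability at most $(2N+2)\beta$. By averaging, the same bound holds for randomized methods. Success with probability at least $1/2$ on every problem therefore requires $(2N+2)\beta\ge1/2$. ∎

**Lemma 5.3.** *Let $(Y_i,Y_i^*)$, $i=1,\dots,n$, be independent random elements of $\ell_p^k\times\ell_q^k$ with mean zero and $\|Y_i\|,\|Y_i^*\|\le2$. Put*
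$$\zeta=\big(n^{-1/p}(Y_i)_{i\le n},\ n^{-1/q}(Y_i^*)_{i\le n}\big)\in\ell_p^{nk}\oplus_2\ell_q^{nk}.$$
*There is $c=c(p,\delta)>0$ such that $\mathbb P(|\ell(\zeta)|>\delta)\le4e^{-cn}$ whenever $\|\ell\|\le1$.*

*Proof.* Choose $R$ so that $2R^{1-p}$ and $2R^{1-q}$ are at most $\delta/4$. The first component contributes $\sum_in^{-1/p}\langle Y_i,e_i^*\rangle$ to $\ell(\zeta)$, where $\sum\|e_i^*\|^q\le1$. The terms with $\|e_i^*\|>Rn^{-1/q}$ have total absolute value at most
$$2n^{-1/p}(Rn^{-1/q})^{1-q}=2R^{1-q}\le\delta/4.$$
The other terms are independent, have mean zero and are bounded by $2R/n$. By Hoeffding's inequality [8], their sum exceeds $\delta/4$ in absolute value with probability at most $2\exp(-\delta^2n/(128R^2))$. The second component is treated in the same way. ∎

## 6. Threshold Theorems

We can now identify the threshold in every space covered by the convergence theorems of [17].

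**Theorem 6.1.** *Let $E$ be a uniformly convex and uniformly smooth Banach space, $0<\delta\le1$ and $\varepsilon>0$. For nonspreading mappings, and also for firmly metric mappings, the following hold:*

1. *if $\varepsilon>\omega(E)$, then $N(E,\delta,\varepsilon)<\infty$;*
2. *if $\varepsilon+17\delta<\omega(E)$, then $N^{\rm ran}(E,\delta,\varepsilon)=\infty$.*

*Consequently, $N(E,\delta,\varepsilon)$ is finite for all $\delta,\varepsilon$ if and only if*
$$\|x_n+y_n\|^2+\|x_n-y_n\|^2-2\|x_n\|^2-2\|y_n\|^2\to0$$
*for all bounded $\{x_n\}$ and weakly null $\{y_n\}$. The same is true of $N^{\rm ran}$.*

*Proof.* Assertion (1) is Theorem 4.2(2). For (2), fix $\beta>0$. Every $W_M$ contains a point $w$ with $\Phi(w)>\varepsilon+17\delta$. Apply Lemma 3.1 to such a point, with $\eta=\beta\delta$, $m=0$ and $M$ large enough. Choose $\hat z=g_i$ with $i$ uniformly distributed. By Markov's inequality, Lemma 5.2 applies, and $N^{\rm ran}\ge1/(4\beta)-1$. Now let $\beta\downarrow0$. The last two assertions follow from Theorem 3.2. ∎

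In $L^p$ no branching is needed. The convex method of Theorem 4.2(1) already reaches every accuracy above the threshold, and passing the threshold has exponential cost.

**Theorem 6.2.** *Let $1<p<\infty$, $p\ne2$, $0<\delta\le1$ and $\varepsilon>0$, and let $\gamma_p>0$ be the constant of Theorem 3.4. For nonspreading mappings, and also for firmly metric mappings, the following hold.*

1. *If $\varepsilon>\gamma_p$, then every $L^p$ space $E$ satisfies*
$$N(E,\delta,\varepsilon)\le C_p\big(\delta^{-r^2}+(\varepsilon-\gamma_p)^{-r}\big),$$
*where $C_p$ depends only on $p$.*
2. *If $\varepsilon+17\delta<\gamma_p$, there are $c,C>0$, depending only on $p,\delta,\varepsilon$, such that for all large $d$,*
$$e^{cd}\le N^{\rm ran}(\ell_p^d,\delta,\varepsilon)\le N(\ell_p^d,\delta,\varepsilon)\le e^{Cd}.$$
3. *$\omega(E)=\gamma_p$ for every infinite-dimensional $L^p$ space $E$.*

*Proof.* Assertion (1) and the upper bound in (2) follow from Theorems 3.4 and 4.2 and from (2.4).

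For the lower bound, choose $k$, unit vectors $a_j\in\ell_p^k$ and a convex combination $(\bar x,\bar u)=\sum\lambda_j\hat a_j$ with $\Phi(\bar x,\bar u)>\varepsilon+17\delta$. Let $Z_1,\dots,Z_n$ be independent, each equal to $a_j$ with probability $\lambda_j$. In dimension $nk$, put
$$z=n^{-1/p}(Z_1,\dots,Z_n),\qquad w=\big(n^{-1/p}(\bar x,\dots,\bar x),\ n^{-1/q}(\bar u,\dots,\bar u)\big).$$
Then $\|z\|=1$, $Jz=n^{-1/q}(JZ_1,\dots,JZ_n)$, $w\in D$ and $\Phi(w)=\Phi(\bar x,\bar u)$. Lemma 5.3 applies to $\zeta=\hat z-w$.

Let $E$ be any $L^p$ space of dimension at least $nk$. It contains disjointly supported unit vectors $e_1,\dots,e_{nk}$. Sending the coordinate vectors to $e_i$ and $Je_i$ embeds $\ell_p^{nk}\oplus_2\ell_q^{nk}$ isometrically in $X$. The embedding preserves $\Phi$ and maps the graph of $J$ into the graph of $J$. Lemma 5.2 therefore gives
$$N^{\rm ran}(E,\delta,\varepsilon)\ge\tfrac1{16}e^{c(p,\delta)n}-1.\tag{6.1}$$
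For $E=\ell_p^d$, take $n=\lfloor d/k\rfloor$. This proves (2).

If $E$ is infinite-dimensional, (6.1) holds for all $n$. So $N^{\rm ran}(E,\delta,\varepsilon)=\infty$ whenever $\varepsilon+17\delta<\gamma_p$, and Theorem 6.1(1) yields $\omega(E)\ge\gamma_p$. Assertion (1) and Theorem 6.1(2) yield the reverse inequality. ∎

The remaining class of [17] is that of nonexpansive mappings. Here a single affine mapping, known to the method in advance, already forces exponential cost.

**Theorem 6.3.** *Let $1<p<\infty$, $p\ne2$, and choose $a\in(0,1)$ with $|a-a^{p-1}|=s_p$. Let $S$ be the nonexpansive mapping $Sv=(a,v_2,\dots,v_d)$ of $\ell_p^d$, and let $\delta,\varepsilon>0$ satisfy $\varepsilon+11\delta<s_p^2$. Suppose that a randomized method with at most $N$ evaluations finds a $(\delta,\varepsilon)$-solution with probability at least $1/2$, for every $f$ such that $F(S)\cap EP(f)$ meets the unit ball. Then $N\ge e^{cd}$ for all large $d$, where $c>0$ depends only on $p$ and $\delta$.*

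*Proof.* Let $n=d-1$ and $b=(1-a^p)^{1/p}$. With independent uniform signs $\sigma_i$, put
$$z=(a,\ bn^{-1/p}\sigma_1,\dots,bn^{-1/p}\sigma_n),\qquad w=(x,u)=(ae_1,\ a^{p-1}e_1).$$
Then $z$ is a unit vector in $F(S)\cap EP(f_z)$. Lemma 5.3, with $k=1$, applies to $\hat z-w$. So for each deterministic method, assertions (1) and (2) of Lemma 5.1 hold except with probability at most $4(2N+2)e^{-c(p,\delta)n}$.

Suppose that they hold and that $v$ is a $(\delta,\varepsilon)$-solution. Then $|v_1-a|\le\delta$, and
$$\Phi(v,u)\ge(v_1-a^{p-1})^2\ge s_p^2-2\delta.$$
Lemma 5.1(2) gives $\varepsilon\ge s_p^2-11\delta$, a contradiction. Averaging as in Lemma 5.2, we obtain $4(2N+2)e^{-c(p,\delta)n}\ge1/2$, which proves the theorem. ∎
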